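# ON BRANCHING IN PIECEWISE LINEAR RELAXATIONS OF MINLPs: THE PRICE OF ORDERING THE SIMPLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare mixed-integer models of piecewise linear relaxations with each other and with spatial branch-and-bound by the size of their smallest branch-and-bound trees. Each nonlinearity is modeled separately with binary variables, branching is on single variables, and no cuts are derived from the remaining constraints. We give a mixed-integer nonlinear program with $2n$ bivariate products that spatial branching solves to accuracy $\varepsilon$ with $O(n/\varepsilon)$ leaves. The incremental method needs at least $(c_0/\varepsilon)^{n/24}$ leaves, with an absolute constant $c_0>0$, for every triangulation and every ordering of the simplices. For $n$ squares and a fixed number of segments, in contrast, we give instances on which the incremental method needs $O(n)$ leaves, while every model with fewer binary variables per square needs exponentially many. The hyperplanes of Freudenthal's red refinement yield a model with $O(N^{1/d})$ binary variables for $N$ simplices in fixed dimension $d$. On sufficiently fine meshes, it reproduces any spatial tree with axis-parallel splits without additional leaves. Finally, the multiple choice model reproduces any tree with $T$ leaves of any binary model of the same relaxation with at most $T^{\log_2 N}$ leaves, and this exponent is optimal up to a constant factor.

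## 1. Introduction

Global solvers for non-convex mixed-integer nonlinear programs (MINLPs) branch on continuous variables and rebuild convex relaxations on the resulting subdomains. An alternative is to enclose the graph of each nonlinear function in a piecewise linear relaxation and to solve a mixed-integer linear program (MIP), see [6, 12]. Spatial branching is then replaced by branching on the binary variables of the MIP model. This raises two basic questions: what is lost in the exchange, and which model loses least?

Many models are available, see [21]. The multiple choice model [17] has one binary variable per simplex. The incremental method [18, 23] arranges the simplices along a path. Logarithmic models [22] and the sawtooth model [2] need only logarithmically many binary variables. All of these describe the convex hull at the root, so their strength can only differ after branching. Multiple choice branching is commonly regarded as unbalanced and incremental branching as the benchmark, see [14, 24]. The computations for one-dimensional functions in [4] also favor the incremental method. Burlacu [5] shows that the generalized red refinement of Freudenthal [11] preserves the ordering of the simplices that this method requires. That result makes the method applicable, but does not say how well it branches.

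Exponential lower bounds for branch-and-bound go back to Jeroslow [16], see also [9]. The closest work on our question is by Yıldız and Vielma [24], who compare binary encodings of a disjunction. Binary reformulations of integer variables are compared in [8, 19], and branching schemes for constraint satisfaction in [15]. We are not aware of earlier exponential separations between piecewise linear models and spatial branching.

In this paper, we answer both questions for models that treat each nonlinearity separately with binary variables. We consider branching on single variables and allow no cuts that are derived from the remaining constraints.

- **No ordering is good for bivariate products.** On one explicit family with $2n$ products, spatial branching needs $O(n/\varepsilon)$ leaves and the incremental method needs at least $(c_0/\varepsilon)^{n/24}$. This holds even if all triangulations and orderings are chosen with full knowledge of the instance (Theorem 3.4).
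- **For squares, the incremental method has no binary variable to spare.** For a fixed number of segments, saving one binary variable per square can turn a linear tree into an exponential one, whatever model is used instead (Theorem 4.2).
- **The red refinement provides a remedy.** With one binary variable per hyperplane of the mesh, every spatial tree with axis-parallel splits is reproduced without additional leaves, once the mesh is fine enough (Theorem 5.3).
- **The multiple choice model is nearly optimal.** It is at most quasi-polynomially worse than any binary model of the same relaxation, and it can be exponentially better than both the incremental method and spatial branching on intervals (Theorem 5.5 and Proposition 5.6).

Section 2 defines the trees and models. Sections 3 and 4 contain the two lower bounds. The simulation results follow in Section 5, and Section 6 concludes.

## 2. Preliminaries

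We consider problems of the type

$$\min\{c^\top v \;:\; v\in X,\ \ v_j\in\mathbb Z \ (j\in J),\ \ y_i=f_i(x^i)\ (i=1,\dots,q)\}. \tag{P}$$

Here, $X$ is a polytope, the pairs $(x^i,y_i)$ are disjoint subvectors of $v$, and $f_i$ is continuous on a box $D_i$ to which $X$ confines $x^i$. A variable that occurs in several nonlinearities is copied by linear equations. For $R\subseteq D_i$, we write

$$\Gamma_i(R)=\operatorname{conv}\{(x,f_i(x)) : x\in R\}.$$

All trees below are binary and may branch on the integer variables of (P) in the usual way. The *size* of a tree is its number of leaves.

**Definition 2.1.** A branch-and-bound tree is a *certificate for* $\gamma\in\mathbb R$ if no leaf relaxation contains a point with $c^\top v\le\gamma$.

Every run that ends with a dual bound larger than $\gamma$ produces a certificate. Lower bounds on certificates thus hold for all rules of variable and node selection.

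**Definition 2.2.** A node of a *spatial tree* carries compact sets $R_i\subseteq D_i$, with $R_i=D_i$ at the root. A spatial branching covers one $R_i$ by two compact subsets. The relaxation replaces $y_i=f_i(x^i)$ by $(x^i,y_i)\in\Gamma_i(R_i)$. In a *box tree*, every such branching cuts a box by an axis-parallel hyperplane. A spatial certificate has *margin* $\eta$ if it remains a certificate when all sets $\Gamma_i(R_i)$ are enlarged by $\eta$ in the maximum norm.

By compactness, every spatial certificate has a positive margin. Copying variables costs little. To imitate a box tree that splits all copies at once, we split only one copy. At each leaf, we then cut the other copies down to slightly larger intervals, and the outer children are infeasible. The size grows by a factor that is linear in the number of copies.

**Definition 2.3.** A *binary model* of $f$ is a polyhedron $Q$ in the variables $(x,y)$, further continuous variables, and variables $z\in[0,1]^B$, such that every point $(x,f(x))$ has a lift to $Q$ with binary $z$. We fix one such lift and call $z(x)$ the *code* of $x$. The model is *incremental* if there is an integer-valued map $\pi$ on the domain such that $z_k(x)=1$ exactly if $\pi(x)>k$.

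The generalized incremental method is of this type for every triangulation and ordering, where $\pi(x)$ is the position of a simplex that contains $x$.

Replacing each equation in (P) by a binary model gives a MIP relaxation, whose trees branch on the variables $z$. A node *admits* $x\in D_i$ if the code of $x$ agrees with all variables fixed at that node. Our lower bounds for binary models use only the following consequence of the convexity of $Q$.

**Lemma 2.4.** *Let $R_i$ be the set of points of $D_i$ that a node admits. The relaxation at this node contains a lift of every $v\in X$ that satisfies the integer bounds of the node and has $(x^i,y_i)\in\Gamma_i(R_i)$ for all $i$.*

The lower bounds therefore remain true if, at any node, one adds cuts that are valid for the mixed-integer set of a single model.

For upper bounds, we use the encoding formulations of [24]. A *piecewise linear relaxation* of $f$ consists of a triangulation $\mathcal T$ of the domain and polytopes $P_S\subset S\times\mathbb R$, $S\in\mathcal T$, that contain the graph of $f$ over $S$. For $x^2$ on a uniform mesh of width $h$, the *standard relaxation* is the band between the interpolant and the interpolant minus $h^2/4$.

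**Definition 2.5.** Let $U_1,\dots,U_B\subseteq\mathcal T$ be such that any two simplices are separated by some $U_k$. The *encoded model* has weights $\lambda_{S,p}\ge0$ for the vertices $p$ of the polytopes $P_S$ and the constraints

$$\sum_{S,p}\lambda_{S,p}=1,\qquad (x,y)=\sum_{S,p}\lambda_{S,p}\,p,\qquad z_k=\sum_{S\in U_k}\sum_p\lambda_{S,p}.$$

The sets $U_k$ and their complements are its *literals*.

At a node, the relaxation of an encoded model projects onto the convex hull of the polytopes $P_S$ that agree with the fixed variables. Singletons $U_k$ give the multiple choice model, and the final parts of an ordering give the incremental method.

## 3. Lower Bound for the Incremental Method

We consider the following MINLP, where $a_i,b_i,y_i,r\in[-1,1]$, $u,u'\in\{0,1\}$, and $\bar y=\frac1{2n}\sum_{i=1}^{2n}y_i$:

$$\begin{aligned}
\min\quad & r\\
\text{s.t.}\quad & y_i=a_ib_i && \text{for } i=1,\dots,2n,\\
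& |a_i-a_1|\le 2u,\qquad |b_i-b_1|\le 2(1-u) && \text{for } i=1,\dots,2n,\\
& \Big|\sum_i b_i\Big|\le 2nu,\qquad \Big|\sum_i a_i\Big|\le 2n(1-u),\\
& r\ge \bar y-2u',\qquad r\ge-\bar y-2(1-u').
\end{aligned}\tag{B$_n$}$$

One of the vectors $a,b$ is constant and the other sums to zero. Hence $\bar y=0$, and the optimal value is $0$. The variable $u'$ selects the sign with which $\bar y$ enters the objective.

Spatial branching only needs to subdivide the constant factor. An ordering, however, would have to follow all vertical and all horizontal lines at the same time. We first show that this is impossible. The statement is in the spirit of lower bounds on crossing numbers of spanning paths [7], but we need a stricter notion of crossing.

Let $G\subset[-1,1]^2$ be an $m\times m$ grid with spacing $h=2/m$, and let $\prec$ be any linear order on $G$. We write $[p,p']$ for the set of points from $p$ to $p'$ in this order, endpoints included. A *line* is a column or a row of $G$. A set $R\subseteq G$ *crosses* the column with abscissa $t$ *with sign* $\sigma\in\{\pm1\}$ if it contains points $p,p'$ with

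$$p_1<t<p'_1\qquad\text{and}\qquad \sigma(p'_2-p_2)>0. \tag{1}$$

For rows, the coordinates are exchanged.

For a line $\ell$, let $g^1$ be its first point. Let $g^{j+1}$ be the first point of $\ell$ after $g^j$ such that $[g^j,g^{j+1}]$ crosses $\ell$ with some sign, if there is one. We obtain points $g^1,\dots,g^{\nu(\ell)}$. The $j$-th *run* of $\ell$ is the interval from $g^j$ to the last point of $\ell$ before $g^{j+1}$, or to the last point of $\ell$ if $j=\nu(\ell)$. The runs cover $\ell$, and none of them crosses $\ell$.

**Example 3.1.** We order $G$ row by row, each row from left to right. Every row then has a single run. For an inner column, the interval between two consecutive points contains a point on the right and a higher point on the left. Such a column has $m$ runs.

**Lemma 3.2.** *Any $k$ columns and any $k$ rows together have at least $k^2/33$ runs.*

*Proof.* Let $M$ be the number of these runs. A run $I$ of the column with abscissa $t$ does not cross it, so we can assign to $I$ one of three types:

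1. All points of $I$ have abscissa at least $t$.
2. All points of $I$ have abscissa at most $t$.
3. The run has points on both sides, and all its points off the column have the same ordinate $s(I)$.

In the third case, we call $(t,s(I))$ the center of $I$. Types and centers of runs of rows are defined analogously. There are at most $M$ centers.

The endpoints of the $M$ runs divide their union into at most $2M$ classes, such that all points of a class lie in the same runs. We fix a class and call these runs active. Consider a point $p$ of the class that is not a center and lies on one of the chosen columns and one of the chosen rows. It lies in an active run $I(p)$ of its own column.

If $I(p)$ has type 1, then $p_1$ is the largest abscissa of a column with an active run of type 1, because $p$ lies in all these runs. This leaves one possible value of $p_1$. Type 2 likewise leaves one value.

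Suppose that three such points $p,p',p''$ have pairwise distinct abscissas and runs of type 3. Both $p$ and $p'$ lie in $I(p'')$ and off its column, so $p_2=p'_2$. Moreover, $p'$ lies in $I(p)$ and off its column, so $p'_2=s(I(p))$. Thus, $p$ is the center of $I(p)$, which we excluded. Type 3 therefore leaves at most two values.

In total, at most four abscissas are possible, and by symmetry at most four ordinates. Each class contains at most $16$ of the points in question. Counting the $k^2$ intersection points of the chosen lines gives $k^2\le M+16\cdot 2M$. □

**Lemma 3.3.** *There are nonempty sets $F(\ell,\sigma)\subseteq\ell$, one for each of the $4m$ pairs of a line and a sign, such that $[p,p']$ crosses $\ell$ with sign $\sigma$ for all $p\prec p'$ in $F(\ell,\sigma)$, and*

$$\prod_{\ell,\sigma}|F(\ell,\sigma)|\ge (m/180)^m .$$

*Proof.* Let $F(\ell,\sigma)$ consist of $g^{\nu(\ell)}$ and all $g^j$ for which $[g^j,g^{j+1}]$ crosses $\ell$ with sign $\sigma$. The first property follows. The two sets of a line have at least $\nu(\ell)+1$ elements in total, counted with multiplicity, so

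$$|F(\ell,+1)|\,|F(\ell,-1)|\ge\nu(\ell).$$

We sort the columns and the rows separately by increasing $\nu$, and apply Lemma 3.2 to the first $k$ of each. It shows that the $k$-th column or the $k$-th row has $\nu\ge k/66$. Hence

$$\prod_\ell\nu(\ell)\ge m!/66^m\ge(m/(66e))^m\ge(m/180)^m. \qquad\square$$

We can now prove the main result of this section by a fooling set argument.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that the following holds for all $n\ge1$ and $0<\varepsilon\le1$.*

*(a) Problem (B$_n$) has a box certificate for $-\varepsilon$ with margin $\varepsilon/11$ and size at most $80n/\varepsilon$.*

*(b) If the products are replaced by arbitrary incremental models, every certificate for $-\varepsilon$ has size at least $(c_0/\varepsilon)^{n/24}$.*

*Proof.* (a) We branch on $u$ and $u'$. By symmetry, it suffices to consider $u=0$. We divide the range of $a_1$ into $K=\lceil4/\varepsilon\rceil$ intervals of length $\delta=2/K\in[2\varepsilon/5,\varepsilon/2]$.

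At the node whose interval has midpoint $t$, we branch on each of $a_2,\dots,a_{2n}$ in turn at $t-\delta$ and $t+\delta$, omitting points outside $(-1,1)$. The outer children contradict $a_i=a_1$. They still do so with margin $\eta=\varepsilon/11<\delta/4$.

At the remaining leaf, the enlarged relaxations satisfy $|y_i-tb_i|\le\delta+2\eta<\varepsilon$ for all $i$. With $\sum_ib_i=0$, we obtain $|\bar y|<\varepsilon$ and $r>-\varepsilon$. The size is at most $4K(4n-1)\le80n/\varepsilon$.

(b) We may assume $\varepsilon\le1/32$ by choosing $c_0\le 1/32$. We set $m=\lfloor(32\varepsilon)^{-1/3}\rfloor$. For $i\le n$, we order $G$ by the map $\pi$ of the $i$-th model and break ties arbitrarily. A node that admits two points of $G$ then admits all points between them.

Let $F_i(\ell,\sigma)$ be the sets of Lemma 3.3 for the $i$-th order. Taking the geometric mean over all $4m$ pairs, we find one pair $(\ell,\sigma)$ with

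$$\prod_{i=1}^n|F_i(\ell,\sigma)|\ge(m/180)^{n/4}. \tag{2}$$

By symmetry, let $\ell$ be the column with abscissa $t$. We take $u=0$ and choose $u'$ such that the effective constraint on $r$ is $r\ge-\sigma\bar y$. Each choice of points $(t,s_i)\in F_i(\ell,\sigma)$, $i\le n$, defines a feasible *test point* with

$$a_1=\dots=a_{2n}=t,\qquad b_i=s_i,\qquad b_{n+i}=-s_i.$$

Following its codes leads each test point to a leaf.

Suppose that two test points $s,s'$ reach the same leaf. By Lemma 2.4, their midpoint lies in the relaxation of this leaf. It has $y_i=tb_i$ for all $i$, and thus $\bar y=0$. We show that $y_i$ can be moved, with $a_i$ and $b_i$ unchanged, for each $i\le n$ with $s_i\ne s'_i$.

For such an $i$, the admitted set $R_i$ contains points $p,p'$ as in (1). Write $p_1=t-\alpha$ and $p'_1=t+\alpha'$, where $\alpha,\alpha'\ge h$. The convex combination of the graph points over $p$ and $p'$ with first coordinate $t$ is a point $(t,\hat b,\hat y)\in\Gamma_i(R_i)$ with

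$$\sigma(\hat y-t\hat b)=\frac{\alpha\alpha'}{\alpha+\alpha'}\,\sigma(p'_2-p_2)\ge\frac{h^2}2 .$$

Let $\mu=(s_i+s_i')/2$, $\theta=h/8$, and $\tilde b=(\mu-\theta\hat b)/(1-\theta)$. Then $|\tilde b-\mu|\le2\theta/(1-\theta)\le h/2$, so $\tilde b$ lies between $s_i$ and $s_i'$. Hence $(t,\tilde b,t\tilde b)\in\Gamma_i(R_i)$. Combining the two points with weights $\theta$ and $1-\theta$ gives a point $(t,\mu,y_i)\in\Gamma_i(R_i)$ with

$$\sigma(y_i-t\mu)\ge \frac{h^3}{16}=\frac1{2m^3}.$$

If $s$ and $s'$ differ in at least $n/8$ positions, we make this change in all of them. The result has $\sigma\bar y\ge1/(32m^3)\ge\varepsilon$. The relaxation then contains a point with $r\le-\varepsilon$, which is impossible in a certificate.

Thus, any two test points of a leaf differ in fewer than $n/8$ positions, and a leaf receives at most $2^nm^{n/8}$ test points. By (2), the size is at least $(m/C)^{n/8}$ with $C=2^8\cdot180^2$. Since $m\ge\frac12(32\varepsilon)^{-1/3}$, the claim holds with $c_0=1/(256\,C^3)$. □

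The constant $c_0$ is very small, and we have not optimized it. The exponent is optimal up to a constant factor, because complete enumeration on meshes with $O(1/\varepsilon)$ triangles gives a certificate of size $(2/\varepsilon)^{O(n)}$.

The proof makes no assumption on the triangulations. It covers red refinement, longest-edge bisection, hanging nodes, and every mesh that the adaptive method of [6] can produce.

## 4. Lower Bound for Models with Few Binary Variables

For one-dimensional functions, the binary variables of the incremental method are exactly the splits of the domain at the breakpoints. We now show that none of them can be saved.

Let $m\ge2$, $h=1/m$, $t_k=kh$, and $p_k=(k+\frac12)h$. The linear function

$$\psi_k(x,y)=(1+t_k)x-t_k-y$$

equals $(x-t_k)(1-x)$ for $y=x^2$. We consider the following MINLP, where $x_i,y_i\in[0,1]$, $r\in[-2,1]$, and $u_1,\dots,u_{m-1}\in\{0,1\}$:

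$$\begin{aligned}
\min\quad & r\\
\text{s.t.}\quad & y_i=x_i^2,\qquad x_i\ge\sum_kp_ku_k && \text{for } i=1,\dots,n,\\
& r\ge\frac1n\sum_i\psi_k(x_i,y_i)-3(1-u_k) && \text{for } k=1,\dots,m-1,\\
& \sum_ku_k=1.
\end{aligned}\tag{Q$_{m,n}$}$$

Only the constraint on $r$ with $u_k=1$ is effective, and the optimal value is $0$.

Let $W_k=\{p_k,\dots,p_{m-1},1\}$. We call a binary model of $x^2$ *$k$-critical* if there is an $l<k$ with the following property: every binary variable that is constant on the codes of $W_k$ has the same value at $p_l$. The next proof is an adversary argument in the style of [20].

**Lemma 4.1.** *Let $0<\beta\le1$ and $1\le k\le m-1$. If at least $\beta n$ of the models are $k$-critical, every certificate for $-\beta/(8m^2)$ has size at least $2^{\beta n/(2m+2)}$.*

*Proof.* We walk down the tree and keep each square either *open* or *assigned* to a point of $W_k$. Initially, the $n'\ge\beta n$ squares with $k$-critical models are open, and the others are assigned to the point $1$. We use the following rules.

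- At a branching on $u$, we follow the solution with $u_k=1$.
- At a variable of an assigned square, we follow the code of its point.
- At a variable of an open square that is constant on $W_k$, we follow this constant value.
- At any other variable of an open square, we follow both children. In each child, we assign the square to a point of $W_k$ whose code has the corresponding value.

Throughout, each assigned square admits its point, and each open square admits $W_k$ and its point $p_l$.

Consider a leaf that is reached after $j$ uses of the last rule, and let $s=1-t_k\in[h,1]$. The squares assigned initially contribute $\psi_k=0$. The other assigned squares contribute at most $s^2/4\le s/4$ each. For an open square, we take the convex combination of the graph points over $p_l$ and $1$ that has $x=p_k$. It contributes

$$\psi_k=-(t_k-p_l)(1-p_k)\le-\frac{hs}4 .$$

By Lemma 2.4, these choices give a point of the leaf relaxation. In a certificate, we must therefore have

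$$\frac{js}4-(n'-j)\frac{hs}4>-\frac{\beta nh^2}8\ge-\frac{\beta nhs}8 .$$

This yields $j>\beta n/(2m+2)$. Every path of the explored subtree thus passes more than $\beta n/(2m+2)$ nodes with two explored children, and the bound follows. □

**Theorem 4.2.** *Let $m\ge2$ and $0<\beta\le1$.*

*(a) The incremental method for the standard relaxation with $m$ segments has $m-1$ binary variables per square. For every $\gamma<0$, it has a certificate for (Q$_{m,n}$) of size at most $m(n+1)$. The same size is attained by a box tree.*

*(b) If the squares are replaced by arbitrary binary models with at most $(1-\beta)(m-1)n$ binary variables in total, every certificate for $-\beta/(8m^2)$ has size at least $2^{\beta n/(2m+2)}$.*

*Proof.* (a) We branch on $u_1,\dots,u_{m-1}$ in turn. At the node with $u_k=1$, we split each $x_i$ at $t_k$. The left children are infeasible. At the remaining leaf, $\psi_k\ge0$ holds on all node relaxations, because it holds at the breakpoints in $[t_k,1]$ and $\psi_k$ decreases in $y$. The size is at most $(m-1)(n+1)+1$.

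(b) If a model is not $k$-critical, it has a variable that is constant on $W_k$ and takes the other value at $p_{k-1}$. One variable cannot do this for two indices $k<k'$, since $W_k$ contains both $p_{k'-1}$ and $W_{k'}$. A model with $B$ binary variables is therefore $k$-critical for at least $m-1-B$ indices.

Summing over the models gives at least $\beta(m-1)n$ critical pairs. Hence at least $\beta n$ models are $k$-critical for a common $k$, and Lemma 4.1 applies. □

The choice $\beta=1/(m-1)$ covers all models with at most $m-2$ binary variables per square. For models with at most $B\ge1$ binary variables per square, we can instead take $m=2B+1$ and $\beta=1/2$. They need $2^{n/(8B+8)}$ leaves, however accurate they are, on an instance where $(2B+1)(n+1)$ leaves suffice. This applies in particular to all logarithmic models with binary variables and to the sawtooth model.

## 5. Simulation Results for Red Refined Piecewise Linear Relaxations

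We now construct models that avoid these losses. We fix piecewise linear relaxations with triangulations $\mathcal T_i$ of at most $N\ge2$ simplices.

A node of a *cell tree* carries subsets $\mathcal A_i\subseteq\mathcal T_i$, with $\mathcal A_i=\mathcal T_i$ at the root. Its relaxation uses the convex hull of the polytopes $P_S$, $S\in\mathcal A_i$. A branching chooses an arbitrary *split* $U\subseteq\mathcal T_i$ and passes to $\mathcal A_i\cap U$ and $\mathcal A_i\setminus U$. Splits with $U=\emptyset$ or $U=\mathcal T_i$ can be removed.

A binary model *represents* the relaxation if each $P_S$ lifts to it with a single code. Every certificate for such models is also a cell certificate, with the splits given by these codes.

To include spatial trees, we choose a reference point $r_S$ in the domain for each simplex $S$. The relaxation is *$\eta$-fine* if each $P_S$ lies within distance $\eta$ of $(r_S,f(r_S))$ in the maximum norm.

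**Lemma 5.1.** *If all relaxations are $\eta$-fine, a spatial certificate with margin $\eta$ yields a cell certificate of at most the same size.*

*Proof.* At each spatial branching, we send $S$ to the first child if the set of that child contains $r_S$, and to the second child otherwise. By induction, $r_S\in R_i$ for all $S\in\mathcal A_i$. The convex hull of these $P_S$ therefore lies within distance $\eta$ of $\Gamma_i(R_i)$. □

The next lemma uses the familiar idea of duplicating only the smaller subtree, compare the rank of decision trees in [10].

**Lemma 5.2.** *Consider a cell certificate of size $T$. Suppose that each of its splits, as well as its complement, is an intersection of at most $\kappa\ge1$ literals of the corresponding encoded model. Then the encoded models have a certificate of size at most $T^{\log_2(\kappa+1)}$.*

*Proof.* Let $\alpha=\log_2(\kappa+1)\ge1$. We prove by induction that a subtree of size $T$ can be replaced by a tree of size at most $T^\alpha$. The replacement may start at any MIP node with the same integer bounds whose sets of simplices are contained in those of the root of the subtree. The claim is clear for a leaf.

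Let the two subtrees have sizes $T_1\ge T_2$. A branching on an integer variable is copied, which gives size at most $T_1^\alpha+T_2^\alpha\le T^\alpha$.

For a split, let $U$ be the side of the larger subtree, and write $U$ as an intersection of at most $\kappa$ literals. We branch on their variables in turn, skipping those that are already fixed, and always continue on the side of the literal. Each child that violates a literal contains only simplices outside $U$, so the smaller subtree applies to it. The last node, if it is reached, contains only simplices of $U$, so the larger subtree applies. The total size is at most

$$T_1^\alpha+(2^\alpha-1)T_2^\alpha\le(T_1+T_2)^\alpha .$$

The last inequality holds because $(T_1+T_2)^\alpha-T_1^\alpha$ is nondecreasing in $T_1\ge T_2$. □

We scale the domain to $[0,1]^d$ and start with its Kuhn triangulation, with the vertices of each simplex labeled along the monotone path from $0$ to $(1,\dots,1)$. After $L$ uniform red refinement steps, we obtain the Kuhn triangulation of every cube of the grid of width $1/m$, where $m=2^L$, see [3, 11]. Its $N=d!\,m^d$ simplices are the cells into which the hyperplanes

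$$x_j=k/m\qquad\text{and}\qquad x_j-x_{j'}=k/m,\qquad k\in\mathbb Z, \tag{3}$$

divide the unit cube. We take the center of the grid cube of $S$ as $r_S$.

The *hyperplane model* is the encoded model that has one set $U_k$ for each hyperplane (3) through the interior of the unit cube, namely the simplices on one of its sides. It has

$$d(m-1)+\binom d2(2m-1)\le d^2m$$

binary variables. Partitioning the individual factors of a product, or their sums and differences, is a known modeling device, see [1, 13]. The point here is the resulting guarantee for branching.

**Theorem 5.3.** *Suppose that (P) has a box certificate with margin $\eta$ and size $T$. If the red refined relaxations are $\eta$-fine, the hyperplane models have a certificate of size at most $T$.*

*Proof.* For a cut $x_j=t$, the split in Lemma 5.1 can be taken to be the set of all $S$ whose reference point has $j$-th coordinate at most $t$. This set is trivial or one side of a hyperplane $x_j=k/m$. Lemma 5.2 applies with $\kappa=1$. □

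For a Lipschitz continuous function and a band of width $O(1/m)$ around the interpolant, $m=O(1/\eta)$ suffices.

For a product $ab$ on a red refined mesh of width $h$, the interpolant overestimates by at most $h^2/4$. We again call the band of this width below the interpolant the standard relaxation.

**Corollary 5.4.** *Consider the hyperplane model for the standard relaxation of bivariate products.*

*(a) With $O(1/\varepsilon)$ binary variables per product, it has a certificate for (B$_n$) and $-\varepsilon$ of size at most $80n/\varepsilon$.*

*(b) Let $m=2^L\ge2$. There are MINLPs with $n$ products and a bound $\gamma$ for which the hyperplane model, with $4m-3$ binary variables per product, has a certificate of size at most $m(2n+1)$. For these, all binary models with at most $m-2$ binary variables per product need size at least $2^{n/(2m^2-2)}$.*

*Proof.* Part (a) follows from Theorems 3.4(a) and 5.3.

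For (b), we replace $y_i=x_i^2$ in (Q$_{m,n}$) by $y_i=a_ib_i$ and $a_i=b_i=x_i$. We set $\beta=1/(m-1)$ and $\gamma=-\beta/(8m^2)$. The lower bound of Theorem 4.2 holds unchanged with points on the diagonal. For the upper bound, we split both factors at $t_k$. The relaxation over $[t_k,1]^2$ satisfies $y\le a+t_kb-t_k$, which is $\psi_k\ge0$ for $a=b$. □

Thus, for products, the number of binary variables of the hyperplane model is optimal up to a constant factor. We turn to a model that needs no structure in the mesh.

**Theorem 5.5.** *Consider any piecewise linear relaxations with at most $N$ simplices each.*

*(a) Suppose that a certificate of size $T$ exists for some binary models that represent them, or that they are $\eta$-fine and a spatial certificate with margin $\eta$ and size $T$ exists. Then the multiple choice model has a certificate of size at most $T^{\log_2N}$.*

*(b) For every $N$ divisible by $4$ and every $n$, there is a problem with $n$ squares and the standard relaxation with $N$ segments on which the incremental method has a certificate of size $T=2^n$, while the multiple choice model needs size at least $T^{\frac12\log_2N-1}$.*

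*Proof.* (a) In both cases, we have a cell certificate of size at most $T$. Every nonempty proper subset of $\mathcal T_i$ is the intersection of the complements of at most $N-1$ singletons. Lemma 5.2 applies with $\kappa=N-1$.

(b) We minimize $\sum_{i=1}^n(a_i-y_i)$ subject to $y_i=x_i^2$, $|x_i|\le a_i\le1$, and $y_i\in[0,1]$, and take $\gamma=-1/4$. After splitting every $x_i$ at $0$, each of the $2^n$ leaves satisfies $y_i\le|x_i|$. This is a certificate.

Now consider a multiple choice certificate in which no variable is repeated along a path. Each $s\in\{1,\dots,N/4\}^n$ defines a path: among the branchings on variables of square $i$, we take the value $1$ at the $s_i$-th and the value $0$ at all others. Let $j$ be the number of squares with a variable fixed to $1$ at the resulting leaf.

Each of these $j$ squares admits a graph point, which contributes at most $1/4$. Every other square has lost fewer than $N/4$ segments. It therefore retains a segment in $[-1,-\frac12]$ and one in $[\frac12,1]$. A convex combination of graph points over them has $x_i=0$ and $y_i\ge1/4$, and contributes at most $-1/4$.

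Hence $(2j-n)/4>-1/4$, that is, $j\ge n/2$. The leaf determines $s_i$ for these $j$ squares, so at most $(N/4)^{n/2}$ vectors $s$ lead to it. There are at least $(N/4)^{n/2}$ leaves. □

For fixed $\varepsilon$, the multiple choice model thus has certificates for (B$_n$) of size polynomial in $n$, on the same red refined meshes on which every ordering fails. It can also outperform spatial branching.

**Proposition 5.6.** *Consider minimizing $\frac1n\sum_iy_i$ subject to $y_i=x_i^2$, $x_i\in[-1,1]$, and $\frac18+\frac14|x_i|\le y_i\le1$, with $\gamma=3/16$. Every box certificate has size at least $2^{n/2}$, and so does every certificate for the incremental method with segments ordered from left to right. The multiple choice model for the standard relaxation with $32$ segments has a certificate of size $14n+1$.*

*Proof.* The $2^n$ points with $x_i=\pm\frac12$ are feasible and have value $1/4$. In the first two cases, the sets $R_i$ at a leaf are intervals. Consider a leaf that contains one of these points, and let $j$ of its intervals contain both $\pm\frac12$. For these squares, we may use $(0,\frac18)\in\Gamma_i(R_i)$, which gives the value $\frac14-\frac j{8n}$. Hence $j<n/2$, and the leaf contains fewer than $2^{n/2}$ of the points.

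In the multiple choice model, each of the $14$ segments in $[-\frac7{16},\frac7{16}]$ is infeasible on its own, since its chord lies strictly below $\frac18+\frac14|x|$. We remove these segments one at a time for all squares. At the last leaf, $y_i\ge\frac{49}{256}-\frac1{1024}>\frac3{16}$. □

Finally, the two sides together classify all encodings of the standard relaxation of a square.

**Corollary 5.7.** *Fix an encoded model for the standard relaxation of $x^2$ on $[0,1]$ with $m\ge2$ segments, and use it for all squares of a problem.*

*(a) If every nonempty proper initial or final part of the list of segments is an intersection of literals, every incremental certificate of size $T$ yields a certificate of size at most $T^{\log_2m}$ for this model.*

*(b) Otherwise, for every $n$, there is a problem with $n$ squares that has an incremental certificate of size at most $m(n+1)$, while this model needs size at least $2^{n/(2m+2)}$.*

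*Proof.* In (a), one literal per excluded segment suffices, and Lemma 5.2 applies with $\kappa=m-1$.

In (b), the substitution $(x,y)\mapsto(1-x,1-2x+y)$ reverses the segments and preserves the relaxation. We may therefore assume that the final part $[t_k,1]$ is not an intersection of literals. The intersection of all literals that contain it then contains an earlier segment, so the model is $k$-critical. The claim follows from Lemma 4.1 with $\beta=1$ and Theorem 4.2(a). □

## 6. Conclusion

We showed that the binary encoding of a piecewise linear relaxation can change the size of the smallest branch-and-bound tree exponentially, even though the root relaxation stays the same. For squares, the incremental method reproduces spatial branching at the breakpoints, and fewer binary variables do not suffice. For bivariate products, it loses exponentially for every triangulation and ordering. On sufficiently fine red refined meshes, the loss against box branching disappears if the binary variables describe the hyperplanes of the mesh instead of a path through its simplices.

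The results have limits. The lower bounds do not cover models with general integer variables [14], binary variables shared between nonlinearities, or cuts derived from the linear constraints. The simulations show that small trees exist, but do not provide a branching rule that finds them, and we have not tested the hyperplane model computationally.

A natural next step is to add the hyperplane variables or the simplex indicators to an existing incremental model. This leaves its root relaxation unchanged and makes Theorem 5.3 or Theorem 5.5 available. It remains open whether the exponential separations persist, on other instances, under the cutting planes of MIP solvers.
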